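# Central Limit Theorems Without Tail Truncation for Sensitivities of Distortion Risk Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Glynn, Peng, Fu and Hu (2021) proved central limit theorems for two generalized likelihood ratio estimators of the gradient of a distortion risk measure, after cutting off the tails. They left the untruncated case open. We show that their untruncated estimators can fail to converge at the canonical rate, even for the CVaR of a lognormal loss. We then prove untruncated limit theorems for two modified estimators, assuming iid samples and square-integrable weights. For smooth distortions with controlled derivatives near zero, one moment condition suffices, with no regularity of the loss distribution. That condition is also necessary when the gradient is an absolutely convergent expectation and the derivative of the distortion satisfies an elasticity bound of $1/2$ and a second-order bound. For distortions of bounded variation and losses with a positive, unbiasedly estimable density, we obtain a central limit theorem in $L^1$ under two tail conditions. For models with regular tails, these conditions are necessary as well.

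*Key words:* sensitivity analysis; distortion risk measure; generalized likelihood ratio; central limit theorem; tail truncation

## 1. Introduction

Simulation-based optimization and hedging rely on gradient estimates, and a central limit theorem (CLT) turns such an estimate into a confidence region. Risk measures make this step difficult, because they put weight where few samples fall.

For a loss $Z\ge 0$ with distribution function $F(\cdot;\theta)$, $\theta\in\mathbb R^d$, a *distortion risk measure* is
$$\vartheta(\theta)=\int_0^\infty w(1-F(z;\theta))\,dz,\qquad w(0)=0,\quad w(1)=1 .$$
Value-at-risk (VaR) has $w(s)=\mathbf 1\{s>1-\alpha\}$, and conditional value-at-risk (CVaR) has $w(s)=\min\{s/(1-\alpha),1\}$. The generalized likelihood ratio (GLR) method of Peng et al. (2018, 2020) supplies simulatable weights $A\in\mathbb R^d$ and $B\in\mathbb R$ such that
$$\nabla_\theta F(z)=E[A\mathbf 1\{Z\le z\}],\qquad f(z)=E[B\mathbf 1\{Z\le z\}],\tag{1}$$
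where $f$ is the density of $Z$. The method allows discontinuous sample paths.

Let $\Gamma_n,f_n,F_n$ be the sample versions of $\nabla_\theta F,f,F$. Glynn et al. (2021) proved CLTs for
$$\delta_{n1}(c)=-\int_0^c w'(1-F_n(z))\Gamma_n(z)\,dz,\qquad 
\delta_{n2}(\epsilon)=-\int_{[\epsilon,1-\epsilon]}\frac{\Gamma_n}{f_n}\big(F_n^{-1}(1-s)\big)\,w(ds),$$
with $c<\infty$ and $\epsilon>0$. These CLTs are centered at truncated integrals, which in general differ from $\nabla\vartheta$. The authors posed the cases $c=\infty$ and $\epsilon=0$ as an open problem.

Hong (2009) and Hong and Liu (2009) had earlier treated VaR and CVaR by pathwise derivatives, which require continuous sample paths. Lei et al. (2022) constructed batching and sectioning confidence regions for distortion risk measures and their gradients. Vijayan and Prashanth (2021) and Lepel and Barakat (2026) gave error bounds for likelihood ratio estimators, assuming bounded outputs, bounded weights and Lipschitz $w'$. Jiang et al. (2025) combined the two gradient representations in a stochastic approximation scheme on a grid of quantile levels. Cao et al. (2026) used finite differences for black-box models and piecewise polynomial distortions, with gradient error bounds approaching order $n^{-1/3}$. To our knowledge, none of these works settles the untruncated problem.

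This paper makes three contributions.

1. For smooth distortions, we accumulate the weights from the upper tail and prove a CLT under a single moment condition (Theorem 1). The loss may be unbounded and may have atoms. Under the derivative bounds (7) and absolute convergence of the gradient, the condition is necessary even for $n^{1/2}$-consistency.
2. For distortions of bounded variation, we also screen the GLR density estimate against sample spacings. Given a positive density and two tail conditions, the estimated quantile sensitivities satisfy a CLT in $L^1$ (Theorem 2). For regular tails we characterize this CLT exactly.
3. Some modification is needed: $\delta_{n1}(\infty)$ typically diverges, and $\delta_{n2}(0)$ can fail to be $n^{1/2}$-consistent when Theorem 2 applies (Proposition 1).

Several ingredients have precedents. Anchoring in the tail acts as a baseline, as in the CVaR estimator of Tamar et al. (2015), and our first estimator is a single-sample version of that of Lepel and Barakat (2026). Discarding small estimated denominators is familiar from deconvolution (Neumann 1997). The proof of Theorem 1(a) is related to the projection method of Stigler (1969). Exact CLT criteria are known for L-statistics (Mason and Shorack 1992) and for empirical and quantile processes in $L^1$ (del Barrio et al. 1999, Beare and Kaji 2025). Those criteria involve neither GLR weights nor an estimated denominator.

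Section 2 proves the limit theorems, and Section 3 applies them to $\nabla\vartheta$. Section 4 gives confidence regions, and Section 5 works out two examples.

## 2. The General Theory

Let $(Z_i,A_i,B_i)$ be iid copies of $(Z,A,B)$, with $E|A|^2<\infty$ throughout. Put
$$s_z=P(Z>z),\qquad G(z)=E[A;Z>z],\qquad x(s)=\inf\{z:s_z\le s\}.$$
After enlarging the probability space, $Z=x(S)$ with $S$ uniform on $(0,1)$, so $\{Z>z\}=\{S<s_z\}$. Let $T_1<\dots<T_n$ be the ordered $S_i$. Write $(Z_{[k]},A_{[k]},B_{[k]})$ for the observation belonging to $T_k$, so that $Z_{[1]}$ is the largest loss. Define
$$a_k=\frac1n\sum_{i\le k}A_{[i]},\qquad b_k=-\frac1n\sum_{i\le k}B_{[i]},\qquad \mathbb G_nY=n^{-1/2}\sum_{i\le n}(Y_i-EY).$$
Constants $C$ do not depend on $n$, $s$ or $z$, but may depend on the parameter $\lambda$ below.

We use three standard facts. First, the moments of the beta distribution give
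$$\|nT_m/m-1\|_4\le Cm^{-1/2}.\tag{2}$$
Second, the events
$$\Omega_{n\lambda}=\{k/(\lambda n)\le T_k\le\lambda k/n\text{ for all }k\le n,\ \ T_{\lfloor n/2\rfloor+1}\le 3/4\}$$
satisfy
$$\lim_{\lambda\to\infty}\liminf_{n\to\infty}P(\Omega_{n\lambda})=1.\tag{3}$$
This follows from the strong law on writing the $T_k$ as ratios of sums of exponentials. Third, if $EY^2<\infty$, then $t\mapsto\mathbb G_n[Y\mathbf 1\{S<t\}]$ converges weakly in the uniform norm to a continuous Gaussian process vanishing at $0$; see the bracketing argument in Glynn et al. (2021, Section 3). We refer to this fact as *equicontinuity*.

The tail is controlled by a Hardy-type inequality.

**Lemma 1** *Let $H(z)=\int_0^z g(y)\,dy$ with $g\ge0$. For $Z\ge0$ and a random variable $Y\ge0$, put $\mathcal KY=\int_0^Z E[Y\mid Z>z]\,dH(z)$. Then $\|\mathcal KY\|_p\le p\,\|YH(Z)\|_p$ for $p=1,2$.*

*Proof.* For $V\ge0$ let $V^*=\sup_{z<Z}E[V\mid Z>z]$. By Tonelli's theorem,
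$$E[V\,\mathcal KY]=\int E[V\mid Z>z]\,E[Y;Z>z]\,dH(z)\le E[YH(Z)V^*].$$
Taking $V=1$ gives the case $p=1$. On $\{Z>z\}$, the number $E[V\mid Z>z]$ is the value of the martingale $E[V\mid \mathbf 1\{Z>y\},\,y\le z]$. Doob's inequality therefore gives $\|V^*\|_2\le2\|V\|_2$, and the case $p=2$ follows by duality. □

We begin with smooth distortions and $Z\ge0$. The function $J$ plays the role of $w'$ and may be unbounded at zero.

**(W)** $J$ is $C^1$ on $(0,1]$ and $C^2$ on some $(0,\eta)$. There is a continuous $h:(0,1]\to(0,\infty)$, with $h(t)\le Ch(s)$ whenever $1/2\le t/s\le2$, such that
$$|J(s)|+s|J'(s)|+s^2|J''(s)|\mathbf 1\{s<\eta\}\le h(s).$$

Set $\Phi(y)=\int_0^yJ(s_z)\,dz$ and $H(y)=\int_0^yh(s_z)\,dz$. The target and its estimator are
$$\psi=\int_{\{z\ge0:\,s_z>0\}}J(s_z)G(z)\,dz=E[A\Phi(Z)],$$
$$\hat\psi_n=\frac1n\sum_{i=1}^nA_i\int_0^{Z_i}J(1-F_n(z))\,dz=\sum_{k=1}^nJ(k/n)\,a_k\,(Z_{[k]}-Z_{[k+1]}),\tag{4}$$
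where $Z_{[n+1]}=0$. Define also
$$\Psi=A\Phi(Z)+\int_0^ZJ'(s_z)G(z)\,dz.\tag{5}$$

**Theorem 1** *(a) If (W) holds and $E[|A|^2H(Z)^2]<\infty$, then $E|\Psi|^2<\infty$ and*
$$n^{1/2}(\hat\psi_n-\psi)=\mathbb G_n\Psi+o_p(1)\Rightarrow N(0,\operatorname{Cov}\Psi).\tag{6}$$

*(b) Let $J\in C^1(0,1]$ be positive and $C^2$ near $0$, with*
$$\limsup_{s\downarrow0}\frac{s|J'(s)|}{J(s)}<\frac12,\qquad \limsup_{s\downarrow0}\frac{s^2|J''(s)|}{J(s)}<\infty.\tag{7}$$
*Assume $E|A\Phi(Z)|<\infty$. Then the following are equivalent:*

*(i) $E[|A|^2\Phi(Z)^2]<\infty$;*

*(ii) $E|\Psi|^2<\infty$ and (6) holds;*

*(iii) $n^{1/2}(\hat\psi_n-c_n)$ is tight for some constants $c_n$.*

*Proof.* We may work coordinatewise, so let $A$ be scalar. Under the hypotheses of (a), Lemma 1 gives $K:=\mathcal K|A|\in L^2$. Since $|\Psi|\le|A|H(Z)+K$, also $\Psi\in L^2$.

*Step 1: localization.* Fix $\lambda\ge2$. For $s_z>0$ and $t\in[0,1]$, let $j_z(t)$ be the value of $J$ at the point of $[s_z/(2\lambda),2\lambda s_z]$ nearest to $t$. By (W),
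$$|j_z(t)|\le Ch(s_z),\qquad |j_z(t)-j_z(t')|\le Ch(s_z)\min\{1,|t-t'|/s_z\}.\tag{8}$$
Define $\tilde\psi_n$ by replacing $J$ with $j_z$ in the integral in (4). Then $\tilde\psi_n\in L^2$.

If $1-F_n(z)=k/n>0$, then $T_k<s_z\le T_{k+1}$, with $T_{n+1}=1$. On $\Omega_{n\lambda}$ this puts $k/n$ in $[s_z/(2\lambda),2\lambda s_z]$, so $\tilde\psi_n=\hat\psi_n$. By (3), it suffices to prove (6) for $\tilde\psi_n$.

*Step 2: fluctuations.* Write $(Z,A,S)$ for the $n$th observation, and put
$$N_z=\sum_{i<n}\mathbf 1\{Z_i>z\},\qquad M_z=\sum_{i<n}A_i\mathbf 1\{Z_i>z\}.$$
The variable $\int M_zj_z(N_z/n)\,dz$ does not involve the $n$th observation. Subtracting it from $n\tilde\psi_n$ leaves
$$\Delta_n=\int_0^Z\Big[A\,j_z\Big(\frac{N_z+1}n\Big)+M_z\Big\{j_z\Big(\frac{N_z+1}n\Big)-j_z\Big(\frac{N_z}n\Big)\Big\}\Big]dz .$$
The Efron–Stein inequality states that $\operatorname{Var}V\le\sum_iE(V-V^{(i)})^2$ whenever $V^{(i)}$ is a square-integrable function of the observations other than the $i$th (Boucheron et al. 2013, Theorem 3.1). By symmetry,
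$$\operatorname{Var}\big(n^{1/2}\tilde\psi_n-\mathbb G_n\Psi\big)\le E(\Delta_n-\Psi)^2.\tag{9}$$

To evaluate the right side, keep $(Z,A,S)$ fixed as $n$ grows. For $z<Z$ we have $s_z>S>0$. Almost surely, $N_z/n\to s_z$ and $M_z/n\to G(z)$ uniformly in $z$. Since $J$ and $J'$ are uniformly continuous on $[S/2,1]$, it follows that $\Delta_n\to\Psi$ a.s.

It remains to show that $\Delta_n^2$ is uniformly integrable. By (8), $|\Delta_n|\le C|A|H(Z)+CK_n$, where
$$K_n=\frac1n\sum_{i<n}|A_i|\,\ell_n(Z\wedge Z_i),\qquad \ell_n(y)=\int_0^y(n\wedge s_z^{-1})\,dH(z).$$
We have $E[K_n\mid Z]\le K$. Averaging over $Z$ alone gives
$$E_Z\,\ell_n(Z\wedge Z_1)^2=\iint_{[0,Z_1)^2}s_{y\vee z}\,(n\wedge s_y^{-1})(n\wedge s_z^{-1})\,dH(y)\,dH(z)\le(n\wedge S_1^{-1})H(Z_1)^2 .$$
Hence, by dominated convergence,
$$E\operatorname{Var}(K_n\mid Z)\le E\big[A^2H(Z)^2\min\{1,(nS)^{-1}\}\big]\to0.$$
Thus $K_n$ is at most $K$ plus a term that vanishes in $L^2$. This proves uniform integrability, so (9) tends to zero.

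*Step 3: bias.* With $t_z=(N_z+1)/n$, we have $E\tilde\psi_n=\int G(z)\,Ej_z(t_z)\,dz$. For $s=s_z$,
$$|Et_z-s|\le1/n,\qquad E(t_z-s)^2\le s/n+n^{-2}.$$
On the bounded set $\{z\ge0:s_z\ge\eta/2\}$, a first-order expansion and uniform continuity of $J'$ give $Ej_z(t_z)-J(s_z)=o(n^{-1/2})$ uniformly.

For $s<\eta/2$ and all $t\in[0,1]$,
$$|j_z(t)-J(s)-J'(s)(t-s)|\le Ch(s)(t-s)^2/s^2 .$$
This is Taylor's theorem when $|t-s|\le s/2$, and follows from (8) otherwise. Using it for $ns\ge1$, and (8) for $ns<1$, we get
$$|Ej_z(t_z)-J(s)|\le Ch(s)\min\{1,(ns)^{-1}\}.$$
Therefore
$$\begin{aligned}n^{1/2}|E\tilde\psi_n-\psi|&\le o(1)+Cn^{1/2}\int E[\,|A|\mid Z>z]\,(s_z\wedge n^{-1})\,dH(z)\\
&=o(1)+Cn^{1/2}E[K;S<1/n]\\&\le o(1)+C\,E[K^2;S<1/n]^{1/2}\to0 .\end{aligned}$$
This proves (a).

In (b), condition (7) implies (W) with $h(s)=CJ(s\wedge\eta)$ for small $\eta$, and $H/C-\Phi$ is bounded. So (i) implies (ii), which implies (iii). Now assume (iii), and let $z^*=\operatorname{ess\,sup}Z$. If $P(Z=z^*)>0$, then $\Phi(Z)$ is bounded and (i) holds. We may thus assume $Z<z^*$ a.s.

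*Step 4: tightness forces $\Psi\in L^2$.* Fix $y<z^*$ with $F(y)>0$. Let $\mathcal U_n$ be generated by the indices and values of the observations with $Z_i>y$. Split the integral in (4) at $y$.

The upper part is $\mathcal U_n$-measurable. The lower part is the estimator for the loss $Z\wedge y$, to which (a) applies, and its variable (5) agrees with $\Psi$ on $\{Z\le y\}$. Consequently
$$n^{1/2}(\hat\psi_n-c_n)=V_n+n^{-1/2}\sum_{i:Z_i\le y}\big(\Psi_i-E[\Psi\mid Z\le y]\big)+o_p(1),$$
with $V_n$ measurable for $\mathcal U_n$. Given $\mathcal U_n$, the normalized sum converges in law to $N(0,\tau_y^2)$, where $\tau_y^2=F(y)\operatorname{Var}(\Psi\mid Z\le y)$. Hence, for every $M$,
$$\limsup_nP\big(n^{1/2}|\hat\psi_n-c_n|\le M\big)\le P\big(|N(0,\tau_y^2)|\le M+1\big).$$
Tightness gives $\sup_y\tau_y<\infty$. For an independent copy $(Z',\Psi')$,
$$E[(\Psi-\Psi')^2;Z\vee Z'\le y]=2F(y)\tau_y^2 .$$
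Letting $y\uparrow z^*$ shows that $\Psi-\Psi'\in L^2$, and hence $\Psi\in L^2$.

*Step 5: the two terms of $\Psi$ cannot cancel.* Choose $\gamma_0<1/2$ and $0\le z_1<z^*$ so that $J>0$ and $s|J'(s)|\le\gamma_0J(s)$ on $(0,s_{z_1}]$. Put
$$\Phi_1(y)=\int_{z_1}^{y\vee z_1}J(s_z)\,dz,\qquad \mathcal LY=\int_{z_1}^{Z\vee z_1}J'(s_z)\,E\big[Y/\Phi_1(Z);Z>z\big]\,dz .$$
Lemma 1 with $H=\Phi_1$ gives $\|\mathcal LY\|_p\le p\gamma_0\|Y\|_p$. So the linear operator $\mathcal L$ is a strict contraction on both $L^1$ and $L^2$.

Let $Y_0=A\Phi_1(Z)$, which lies in $L^1$ by assumption, and let $Y_1=Y_0+\mathcal LY_0$. Then $|\Psi-Y_1|\le C(1+|A|)$, so $Y_1\in L^2$. The series $\sum_{j\ge0}(-\mathcal L)^jY_1$ converges to $Y_0$ in $L^1$, and it also converges in $L^2$. Thus $Y_0\in L^2$, which gives (i). □

We now allow the distortion to have jumps or a singular part, and we allow $Z$ to be real-valued. The weight $B$ enters through the following condition.

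**(D)** $EB^2<\infty$, and $f(z)=E[B\mathbf 1\{Z\le z\}]$, $z\in\mathbb R$, is a density of $Z$ that is positive on $\{0<F<1\}$.

Then $f$ is continuous and $EB=0$. For $0<s<1$ define
$$a(s)=E[A;S<s],\qquad b(s)=-E[B;S<s]=f(x(s)),\qquad r=a/b,\qquad q=1/b=-x',$$
$$v(s)^2=E[\,|A+r(s)B|^2;S<s],\qquad \beta(s)^2=E[B^2;S<s].$$
Under (1) with $EA=0$, the vector $r(s)$ is the gradient of the quantile $x(s)$.

For $0<s\le1/2$ let $k=\lfloor ns\rfloor$. Set $\hat r_n(s)=0$ if $k=0$, and otherwise
$$\hat r_n(s)=\frac{a_k}{b_k}\mathbf 1\{b_k\ge\underline b_k\},\qquad 
\underline b_k=\min_m\frac{m}{2n\,(Z_{[k+1-m]}-Z_{[k+1]})},\tag{10}$$
where $m$ runs over $1,2,4,\dots$ with $m\le\lceil k/2\rceil$. Thus the GLR density estimate $b_k$ is accepted when it is at least half of some nearest-neighbor density estimate. Levels above $1/2$ are treated by reflection in Section 3.

For $\lambda\ge2$ let $I_\lambda(s)=[s/\lambda,\min\{\lambda s,3/4\}]$. Write $q_\lambda,v_\lambda,\beta_\lambda,r_\lambda$ for the suprema of $q,v,\beta,|r|$ over $I_\lambda(s)$, and put
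$$L_\lambda(s)=\sup_{t\in I_\lambda(s),\,t\ne s}\frac{|r(t)-r(s)|}{|t-s|},\qquad \Sigma_\lambda=q_\lambda v_\lambda+s^{1/2}L_\lambda,\qquad\rho_\lambda=q_\lambda\beta_\lambda .$$
The Cauchy–Schwarz inequality gives $\rho_\lambda(s)^2\ge1/s$. For a finite measure $\nu$ on $(0,1/2]$, our tail conditions are as follows.

**(T1)** $r$ is differentiable $\nu$-a.e., and $\int\Sigma_\lambda\,d\nu<\infty$ for every $\lambda$.

**(T2)** $n^{1/2}\int r_\lambda\min\{1,\rho_\lambda^2/n\}\,d\nu\to0$ for every $\lambda$.

Where $r'(s)$ exists, define
$$\Psi_s=\frac{(A+r(s)B)\mathbf 1\{S<s\}}{b(s)}-r'(s)\big(\mathbf 1\{S<s\}-s\big).$$
The two terms are centered and uncorrelated, so
$$\sigma(s)^2:=E|\Psi_s|^2=v(s)^2/b(s)^2+s(1-s)|r'(s)|^2\le\Sigma_\lambda(s)^2 .$$
Call the model *regular* if $r\in C^1(0,1)$ and, for every $\lambda$, as $s\downarrow0$,
$$\Sigma_\lambda=O(\sigma),\qquad r_\lambda=O(|r|),\qquad\rho_\lambda^2=O(1/s).$$

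**Theorem 2** *Assume (D) and $\int|r|\,d\nu<\infty$.*

*(a) Under (T1) and (T2),*
$$\int\big|n^{1/2}(\hat r_n(s)-r(s))-\mathbb G_n\Psi_s\big|\,\nu(ds)\to0\quad\text{in probability}.\tag{11}$$
*Hence $n^{1/2}(\hat r_n-r)$ converges weakly in $L^1(\nu)$ to a centered Gaussian process. For each signed measure $\mu$ with $|\mu|\le\nu$,*
$$n^{1/2}\int(\hat r_n-r)\,d\mu\Rightarrow N\Big(0,\operatorname{Cov}\int\Psi_s\,\mu(ds)\Big).$$

*(b) In a regular model, $n^{1/2}(\hat r_n-r)$ converges weakly in $L^1(\nu)$ if and only if*
$$\int\sigma\,d\nu<\infty\qquad\text{and}\qquad\int_{(0,\epsilon)}|r|\,d\nu=o(\epsilon^{1/2})\quad(\epsilon\downarrow0).\tag{12}$$
*In that case (T1) and (T2) hold.*

*Proof.* Fix $\lambda\ge2$ and write $\Omega=\Omega_{n\lambda}$ and $I=I_{2\lambda}(s)$. A subscript $*$ denotes an envelope with parameter $2\lambda$.

Let $1/n\le s\le1/2$, and put $T=T_{k+1}$ and $D_m=T-T_{k+1-m}$. On $\Omega$ we have $[T-D_m,T]\subset I$ for every $m$ allowed in (10). With $R=a_k-r(T)b_k$, we decompose
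$$\hat r_n(s)-r(s)=\underbrace{\frac R{b_k}\mathbf 1\{b_k\ge\underline b_k\}}_{U_1}+\underbrace{r(T)-r(s)}_{U_2}-\underbrace{r(T)\mathbf 1\{b_k<\underline b_k\}}_{U_3}.$$
For $s<1/n$, take $U_1=U_2=0$ and $U_3=r(s)$.

*Step 1: bounds on $U_1$ and $U_2$.* Given $T=t$, the top $k$ observations, taken in random order, are iid from the law conditioned on $S<t$. Under that law $A+r(t)B$ has mean zero. Hence
$$E[\,|R|^2\mid T=t]=\frac{k\,v(t)^2}{n^2t}\le\frac{Cv_*^2}n\qquad(t\in I).$$
Since $Z_{[k+1-m]}-Z_{[k+1]}=\int_{T-D_m}^Tq(t)\,dt$, on $\Omega$ we have
$$1/\underline b_k\le2q_*\max_m(nD_m/m).$$
Each $D_m$ has the law of $T_m$. By (2), the maximum has $L^4$ norm at most $1+C\sum_{j\ge0}2^{-j/2}$. Also by (2), $\|T-s\|_2\le C(s/n)^{1/2}$. Hölder's inequality now gives
$$\|n^{1/2}U_1\mathbf 1_\Omega\|_{4/3}\le Cq_*v_*,\qquad\|n^{1/2}U_2\mathbf 1_\Omega\|_2\le Cs^{1/2}L_*.\tag{13}$$

*Step 2: the probability of rejection.* We claim that
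$$P(b_k<\underline b_k,\ \Omega)\le C\min\{1,\rho_*^2/n\}.\tag{14}$$
We may assume $n\ge100\rho_*^2$. Given $T=t$, the variable $b_k$ has mean $kb(t)/(nt)$ and variance at most $k\beta(t)^2/(n^2t)$. Therefore
$$E[(b_k/b(T)-1)^2;T\in I]\le C\rho_*^2/n+C/(ns)\le C\rho_*^2/n .$$
So $b_k\ge\frac34b(T)$ on $\Omega$, apart from an event of probability at most $C\rho_*^2/n$.

Choose a power of two $m$ with $n/(200\rho_*^2)<m\le n/(100\rho_*^2)$. It is allowed in (10), because $m\le ns/100\le k/50$. By (2), $0.9\le nD_m/m\le1.1$ apart from an event of probability at most $C/m\le C\rho_*^2/n$. When this and $\Omega$ both hold, every $t\in[T-D_m,T]$ satisfies
$$|b(t)-b(T)|\le\beta(T)D_m^{1/2}\le b(T)\rho_*(1.1m/n)^{1/2}\le0.11\,b(T).$$
Then $\underline b_k\le1.11\,b(T)\,m/(2nD_m)<\frac34b(T)$, which proves (14).

For $s<1/n$ we have $\rho_*^2>n$. Thus (14) and (T2) give
$$E\Big[\mathbf 1_\Omega\int n^{1/2}|U_3|\,d\nu\Big]\to0.\tag{15}$$

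*Step 3: linearization.* Fix $s$ at which $r$ is differentiable. The usual representation of a uniform sample quantile gives
$$n^{1/2}(T-s)=-\mathbb G_n\mathbf 1\{S<s\}+o_p(1).$$
We have $R=(a_k-a(T))-r(T)(b_k-b(T))$, so equicontinuity yields
$$n^{1/2}R=\mathbb G_n[(A+r(s)B)\mathbf 1\{S<s\}]+o_p(1).$$
Moreover $b_k\to b(s)$ in probability, and $P(b_k<\underline b_k)\to0$ by (14) and (3). Hence
$$e_n(s):=n^{1/2}(U_1+U_2)-\mathbb G_n\Psi_s\to0\quad\text{in probability}.$$

By (13), $\|e_n(s)\mathbf 1_\Omega\|_{4/3}\le C\Sigma_*(s)$ for all $n$. So $E[|e_n(s)|;\Omega]$ tends to zero and is dominated by the $\nu$-integrable function $C\Sigma_*$. Integrating, adding (15), and letting $\lambda\to\infty$ in (3) proves (11).

A centered measurable process $Y$ with $\int\|Y(s)\|_2\,d\nu<\infty$ satisfies the CLT in $L^1(\nu)$ (Ledoux and Talagrand 1991, Chapter 10). Applying this to $\Psi_s$ completes (a).

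*Step 4: regular models.* Suppose (12) holds. Regularity gives (T1). It also bounds the expression in (T2) by $O(n^{-1/2})$ plus a constant times
$$n^{1/2}\int|r|\min\{1,(ns)^{-1}\}\,d\nu=n^{-1/2}\int_{1/n}^\infty u^{-2}\Big(\int_{(0,u)}|r|\,d\nu\Big)du\to0 .$$
So (a) applies.

Conversely, suppose weak convergence holds. Then one compact subset of $L^1(\nu)$ contains $n^{1/2}(\hat r_n-r)$ with positive probability for every $n$. Compact sets are uniformly integrable, and $\hat r_n=0$ on $(0,1/n)$. Hence $n^{1/2}\int_{(0,1/n)}|r|\,d\nu\to0$, which gives the second half of (12).

For the first half, apply (a) to the restriction of $\nu$ to $[\eta,1/2]$. Put
$$V_n=\int_{[\eta,1/2]}|\mathbb G_n\Psi_s|\,d\nu,\qquad m_\eta=\int_{[\eta,1/2]}\sigma\,d\nu .$$
Minkowski's inequality gives $\|V_n\|_2\le m_\eta$. The CLT and Fatou's lemma give $\liminf EV_n\ge cm_\eta$, where $c>0$ depends only on $d$. By the Paley–Zygmund inequality,
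$$\liminf_nP(V_n\ge cm_\eta/3)\ge c^2/4.$$
But $V_n\le n^{1/2}\int|\hat r_n-r|\,d\nu+o_p(1)$, and the first term on the right is tight and does not depend on $\eta$. Thus $\sup_\eta m_\eta<\infty$. □

If $\nu$ is supported away from $0$, then (T2) is automatic, and (T1) holds whenever $r\in C^1$. In this case (T1) also holds with no smoothness assumption if $\nu$ has a square-integrable density. Indeed, $a'=E[A\mid S=\cdot\,]$ and $b'=-E[B\mid S=\cdot\,]$ lie in $L^2$, so $r'$ is locally in $L^2$. The Hardy–Littlewood maximal inequality then puts $L_\lambda$ locally in $L^2$.

## 3. Application to Gradient Estimation for Distortion Risk Measures

From now on, assume the first identity in (1) and $EA=0$, so that $G=-\nabla_\theta F$. Like Glynn et al. (2021), we assume that gradient and integral may be interchanged. Then
$$\nabla\vartheta=\int w'(s_z)G(z)\,dz\quad\text{for smooth }w,\qquad\nabla\vartheta=\int_{(0,1)} r\,dw\quad\text{under (D)}.$$
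When both formulas apply, they agree by the substitution $z=x(s)$.

We first examine the original estimators with the truncation removed.

**Proposition 1** *(a) If $w'(0)$ is finite and nonzero, then $\delta_{n1}(\infty)$ diverges whenever the sample mean $\bar A$ is nonzero. Moreover, suppose that $J=w'\ge0$ satisfies the hypotheses of Theorem 1(a), $P(A\neq0)>0$, and $\Phi(z^*)=\infty$ for $z^*=\operatorname{ess\,sup}Z$. Then $n^{1/2}|\delta_{n1}(Z_{[1]})-\nabla\vartheta|\to\infty$ in probability.*

*(b) Let $d=1$, and let $\nu=dw$ be a positive measure on $(0,1/2]$ satisfying the hypotheses of Theorem 2(a). Suppose that $r\ge0$ near $0$, the covariance matrix of $(A,B)$ is nonsingular, and $\int q\,d\nu=\infty$. Then there is $p>0$ such that, for every $M$,*
$$\liminf_nP\big(n^{1/2}(\delta_{n2}(0)-\nabla\vartheta)<-M\big)\ge p .$$

For CVaR with $\alpha\ge1/2$, the condition $\int q\,d\nu=\infty$ says exactly that $Z$ is unbounded above.

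*Proof.* (a) For $z\ge Z_{[1]}$, the integrand of $\delta_{n1}$ is the constant $-w'(0)\bar A$. Also,
$$\delta_{n1}(Z_{[1]})=\hat\psi_n-\bar A\int_0^{Z_{[1]}}J(1-F_n(z))\,dz .$$
The last integral tends to infinity a.s. by Fatou's lemma, while $n^{1/2}\bar A$ has a nonzero Gaussian limit. Theorem 1 gives the claim.

(b) We use $k$, $T$ and $R$ from the proof of Theorem 2. With $a_0=b_0=0$,
$$\delta_{n2}(0)=\int\tilde r_n\,d\nu,\qquad\tilde r_n(s)=\frac{a_k-\bar A}{b_k+\bar B},\qquad\tilde r_n(s)-r(T)=\frac{R-\bar A-r(T)\bar B}{b_k+\bar B}.$$
The probability that $n^{1/2}\bar A\ge2$ and $n^{1/2}\bar B\ge2$ has a positive limit, which we call $2p$. Choose $\eta$ small, with $r\ge0$ on $(0,2\eta]$. By equicontinuity, the following hold together with limiting probability at least $p$:

- $n^{1/2}\bar A\ge2$ and $n^{1/2}\bar B\ge2$;
- $|\mathbb G_n[A\mathbf 1\{S<t\}]|\le1$ and $|\mathbb G_n[B\mathbf 1\{S<t\}]|\le1$ for all $t\le2\eta$;
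- $T\le2\eta$ for all $s\le\eta$.

On this event, for $1/n\le s\le\eta$, we have $b_k+\bar B>0$ and
$$n^{1/2}(\tilde r_n(s)-r(T))\le-1/(b_k+\bar B).$$
For $s<1/n$, we have $\tilde r_n(s)=-\bar A/\bar B<0\le r(s)$.

Next, $\tilde r_n(s)-r(T)=O_p(n^{-1/2})$ uniformly on $(\eta,1/2]$, and $\int n^{1/2}|U_2|\,d\nu=O_p(1)$ by (13) and (3). Finally, $b_k+\bar B\to b(s)$ uniformly in probability. So on the event above, for each $0<\epsilon<\eta$,
$$n^{1/2}(\delta_{n2}(0)-\nabla\vartheta)\le O_p(1)-\int_{[\epsilon,\eta]}q\,d\nu+o_p(1),$$
where the $O_p(1)$ term does not depend on $\epsilon$. Let $\epsilon\downarrow0$. □

To treat both tails, let a superscript $-$ denote a quantity computed from the reflected sample $(-Z_i,A_i,-B_i)$. Reflection preserves (D), and $r(s)=-r^-(1-s)$. We therefore set $\hat r_n(s)=-\hat r_n^-(1-s)$ for $s>1/2$.

Theorem 1 extends to real-valued $Z$ when $J$ vanishes on some $[t_0,1]$ with $t_0<1$; the integrals then start at $-\infty$. To see this, choose $z_0$ with $s_{z_0}>t_0$. With probability tending to one, the estimator equals (4) for the loss $(Z-z_0)^+$. Moment conditions are understood for this shifted loss.

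In the spirit of the hybrid scheme of Jiang et al. (2025), we decompose
$$w(ds)=J_+(s)\,ds+J_-(1-s)\,ds+\mu(ds).$$
Here $J_\pm$ satisfy (W) and vanish near $1$, and $\mu$ is a finite signed measure on $(0,1)$. Any piece may be zero. Define
$$\hat\delta_n=\hat\psi_n^+-\hat\psi_n^-+\int\hat r_n\,d\mu,$$
where $\hat\psi_n^+$ uses $J_+$ on the original sample and $\hat\psi_n^-$ uses $J_-$ on the reflected sample. Since $\hat r_n$ is a step function, all three terms are finite sums. Given the $\mu$-masses of the steps, they take $O(n\log n)$ operations for fixed $d$.

**Proposition 2** *Suppose each nonzero $J_\pm$ satisfies the moment condition of Theorem 1(a) for $\pm Z$. If $\mu\ne0$, suppose also that (D) holds and that both halves of $|\mu|$ satisfy (T1) and (T2), after reflection for the half on $(1/2,1)$. Then*
$$n^{1/2}(\hat\delta_n-\nabla\vartheta)=\mathbb G_n\Xi+o_p(1)\Rightarrow N(0,\operatorname{Cov}\Xi)\tag{16}$$
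*for a square-integrable $\Xi$.*

*If $J_+$ satisfies the hypotheses of Theorem 1(b), and the other pieces satisfy the conditions above, then $E[|A|^2\Phi_+(Z)^2]<\infty$ is necessary and sufficient for (16). Here $\Phi_+$ is formed from $J_+$.*

*Proof.* Add the expansions (6) and (11) for the original and reflected samples. For necessity, the other pieces have errors $O_p(n^{-1/2})$. So (16) makes $n^{1/2}(\hat\psi_n^+-\psi^+)$ tight, and Theorem 1(b) applies. □

For CVaR, take $J_-=0$ and let $J_+$ be a smooth cutoff equal to $1/(1-\alpha)$ near $0$. Then $\mu$ has a bounded density with compact support in $(0,1)$, so (T1) and (T2) hold automatically. Under (D) and $E[|A|Z^+]<\infty$, the CVaR gradient estimator therefore satisfies (16) exactly when $E[|A|^2(Z^+)^2]<\infty$.

## 4. Large-Sample Confidence Regions

The batch means construction of Glynn et al. (2021) now gives regions for the full gradient. Fix $p\ge d+1$ and let $n=lp$. Let $\hat\delta_{ni}$ be the estimator computed from the $i$th batch of size $l$, and set
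$$W_n=\frac1{p-1}\sum_{i=1}^p(\hat\delta_{ni}-\hat\delta_n)(\hat\delta_{ni}-\hat\delta_n)^T .$$

**Proposition 3** *If (16) holds and $\operatorname{Cov}\Xi$ is nonsingular, then*
$$\frac{p(p-d)}{d(p-1)}(\hat\delta_n-\nabla\vartheta)^TW_n^{-1}(\hat\delta_n-\nabla\vartheta)$$
*converges in law to the $F$ distribution with $(d,p-d)$ degrees of freedom.*

*Proof.* By (16), the vectors $l^{1/2}(\hat\delta_{ni}-\nabla\vartheta)$ converge jointly to iid Gaussian vectors. Also by (16), $\hat\delta_n=p^{-1}\sum_i\hat\delta_{ni}+o_p(l^{-1/2})$. The continuous mapping theorem and the law of Hotelling's statistic give the result. □

## 5. Applications

### 5.1. An Asset Without Exit Boundaries

We remove the exit boundaries from the first example of Glynn et al. (2021). Let $Z=\exp(\Upsilon_1+\theta\Upsilon_2)$, with $\theta>0$ and independent standard normal $\Upsilon_1,\Upsilon_2$. Integration in $\Upsilon_1$ verifies (1) and (D) for
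$$A=\Upsilon_1\Upsilon_2,\qquad B=-(\Upsilon_1+1)/Z .$$
Put $\tau=(1+\theta^2)^{1/2}$, and let $y=y(s)$ be the upper $s$-quantile of the standard normal law. Then $x=e^{\tau y}$ and $r=\theta xy/\tau$. As $s\downarrow0$, Mills' ratio gives $b\asymp sy/x$ and $|r'|\asymp x/s$.

Write $Z=e^{\tau Y}$ and $\Upsilon_2=(\theta Y+N)/\tau$, where $Y,N$ are independent standard normals. Then
$$A+r(s)B=\Upsilon_1\Big(\Upsilon_2-\frac{\theta y}\tau e^{-\tau(Y-y)}\Big)-\frac{\theta y}\tau e^{-\tau(Y-y)} .$$
On $\{Y>y\}$ with $y\ge1$, the bracket is at most $C(|N|+y(Y-y))$ in absolute value. Given $Y>y$, the variable $y(Y-y)$ is stochastically smaller than a standard exponential. Hence $v=O(s^{1/2}y)$, and likewise $\beta=O(s^{1/2}y/x)$.

Both $x$ and $y$ vary by bounded factors on $I_\lambda(s)$ as $s\downarrow0$. The model is therefore regular, with $\sigma\asymp xs^{-1/2}$. By Theorem 2, the CLT in $L^1(\nu)$ holds exactly when
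$$\int x(s)s^{-1/2}\,\nu(ds)<\infty\qquad\text{and}\qquad\int_{(0,\epsilon)}x(s)y(s)\,\nu(ds)=o(\epsilon^{1/2}).$$
This covers every $\nu$ with $\nu(0,s]=O(s^\gamma)$ for some $\gamma>1/2$, including measures with infinitely many atoms.

In particular it covers CVaR with $\alpha\ge1/2$. For that risk measure, all hypotheses of Proposition 1(b) also hold. So $\int\hat r_n\,dw$ satisfies a CLT, while $\delta_{n2}(0)$ is not $n^{1/2}$-consistent.

### 5.2. Power Distortions

Let $w(s)=s^\gamma$ with $1/2<\gamma\le1$, so that (7) holds. Since $\Phi(Z)\le ZS^{\gamma-1}$, Hölder's inequality gives the CLT (6) whenever $A$ and $Z$ have all moments. No density is needed, so option payoffs with an atom at zero are allowed.

For a heavy-tailed loss, take $s_z=(1+z/\theta)^{-\kappa}$ with $\kappa\gamma>1$, which makes $\vartheta$ finite. The likelihood ratio weight
$$A=\frac{\kappa Z-\theta}{\theta(\theta+Z)}$$
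is bounded and has a nonzero limit as $Z\to\infty$. Also $\Phi(z)\asymp z^{1+\kappa(1-\gamma)}$. By Theorem 1(b), $\hat\psi_n$ satisfies the CLT if $\gamma>1/2+1/\kappa$, and is not $n^{1/2}$-consistent otherwise.

## 6. Conclusion

The truncation in the GLR limit theorems cannot in general be dropped from the original estimators. It can be dropped once the weights are accumulated from the nearer tail and small density estimates are screened out. The resulting conditions are exact in the settings of Theorems 1(b) and 2(b).

The necessity statements concern the estimators studied here and are not lower bounds for all estimators. Theorem 2(b) characterizes convergence of the whole sensitivity curve, and a single integral of that curve may need less. Dependent samples, and weights that vary with the threshold $z$, are not covered.
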